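# Five Vectors per Atom for Continuous Local Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

Local frames let an ordinary graph neural network process molecular geometry, provided that they do not degenerate. Degeneration is usually blamed on symmetry, and three vectors per atom are thought to be enough for asymmetric molecules. However, the frames of a potential energy model must also be continuous. We ask how many vectors per atom a continuous frame needs so that every asymmetric molecule has at least one atom with a non-degenerate frame. The answer is exactly five, for every number of atoms $N\ge 24$. With three or four vectors, whatever network produces them, all $N$ frames degenerate at once on some asymmetric molecule. With $F\ge5$ vectors, the best possible worst-case fraction of degenerate atoms lies asymptotically between $21/(8F-15)$ and $3/(F-2)$. A global frame needs $\Theta(N)$ vectors. Frames completed by a cross product need three vectors instead of the customary two.

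## 1 Introduction

Molecular simulation increasingly relies on learned potential energy surfaces (PES). A learned energy has to be invariant under rigid motions. It also has to vary continuously with the atomic coordinates, since its gradient drives the dynamics.

Local frames are a simple way to obtain the invariance [1–3]. Each atom computes a few equivariant vectors and describes its surroundings by projections onto them. For their model GNN-LF, Wang and Zhang [1] prove that these projections lose no information if the vectors span $\mathbb R^3$. They also construct three such vectors for every asymmetric environment, and they argue that local frames degenerate less often than a global frame. Their implementation uses an ensemble of $F=256$ vectors per atom, which they regard as a convenience that the theory does not require.

However, their three vectors come from a lexicographic choice, with no guarantee of continuity. A single continuous choice of orientation for a whole point cloud is known to be impossible [4]. Local frames might escape this obstruction, because a molecule has $N$ of them and different atoms can fail on different molecules. When the cutoff covers the molecule, one working frame already describes everything. This suggests the following question.

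> How many continuous equivariant vectors must each atom carry so that every asymmetric molecule has an atom whose frame does not degenerate?

We show that a constant number suffices, and that the constant is five. The fifth vector is needed only because atoms can be identical. We also determine, asymptotically within a factor of $25/21$, how many frames can be forced to degenerate together for each ensemble size. Table 1 summarizes the thresholds.

**Table 1.** Number of continuous vectors needed on all asymmetric molecules with $N$ atoms.

| Requirement | Vectors per frame |
|---|---|
| Some local frame has rank 3 | exactly **5** ($N\ge24$) |
| The same, with all atoms of different kinds and no cutoff | at most 4 |
| Some local frame has rank at least 2, for $\mathrm{SO}(3)$ | exactly **3** ($N\ge15$) |
| Every local frame, or a global frame, has rank 3 | between $3N/2-2$ and $3N-3$ |

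## 2 Preliminaries

**Molecules.** A molecule has $N\ge4$ atoms, with kinds $z_i$ from a fixed finite set and pairwise distinct positions $\vec r_i\in\mathbb R^{1\times3}$. Let $\vec r_{ij}=\vec r_i-\vec r_j$ and $r_{ij}=\|\vec r_{ij}\|$. Fix a cutoff $r_c\in(0,\infty]$. As in [1], the local environment of atom $i$ is $\mathrm{LE}_i=\{(z_j,\vec r_{ij}) : r_{ij}<r_c\}$, which includes $j=i$.

**Definition 2.1.** A molecule is **asymmetric** if $o(\mathrm{LE}_i)=\mathrm{LE}_j$ with $o\in \mathrm O(3)$ implies $i=j$ and $o=I$.

When $r_c$ exceeds the diameter of the molecule, this says exactly that its point group is trivial.

**Frames.** We allow a frame to depend on the whole molecule in any continuous way.

**Definition 2.2.** A **frame map of size $F$** assigns matrices $\vec E_1,\dots,\vec E_N\in\mathbb R^{F\times3}$ to each asymmetric molecule. The matrices are continuous in the coordinates, are unchanged by translations, are permuted along with the atoms, and satisfy
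$$\vec E_i(z,\vec r o^T)=\vec E_i(z,\vec r)\,o^T\qquad\text{for all }o\in\mathrm O(3).$$
The frame of atom $i$ **degenerates** if $\operatorname{rank}\vec E_i<3$.

**Definition 2.3.** For $F\ge3$, let $D(N,F)$ be the least $D$ for which some frame map of size $F$ has at most $D$ degenerate frames on every asymmetric molecule with $N$ atoms.

Our question asks for the least $F$ with $D(N,F)<N$.

## 3 Related work

Earlier work on the failure of frames falls into two classes: failure caused by symmetry, and failure caused by continuity.

**Symmetric inputs.** An equivariant vector is fixed by every symmetry of its input, so symmetry forces degeneration [1, 5]. Li et al. [6] point out that the theory of frame-based models leaves these inputs untreated. Dym, Amir, Dang and Morris [7] recently gave a complete architecture with two vectors per atom and their cross product. Its parameters depend on the pair of clouds to be separated, and they use $\Theta(N)$ heads to obtain one network that separates all pairs.

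**Continuous canonicalization.** The closest work is that of Dym, Lawrence and Siegel [4]. They prove that continuous canonicalization is impossible for rotations and for permutations of point clouds, and they repair frame averaging with weighted frames. Pozdnyakov and Ceriotti [8] obtain smoothness by averaging over a frame for each pair of neighbors. Our results differ as follows.

- The impossibility theorem of [4] rules out one global frame. We rule out a whole family of $N$ local frames with a spare vector each, of which only one has to work.
- Our obstruction occurs on a fixed compact set of molecules with no symmetry and no coincident atoms.
- The number of vectors per atom in our construction does not grow with $N$.

**Techniques.** The upper bound is a dimension count of the kind used for separating invariants [9]. The lower bound combines degeneracy classes in the sense of Thom and Porteous [10] with the ideal-valued index of Fadell and Husseini [11]. Testing a polynomial against the index of a product of spheres is familiar from mass partitions [12], and breaking a symmetry group in stages appears in the isovariant Borsuk–Ulam theorem [13]. The new step is to apply these tools to the vibrations of a suitably chosen symmetric molecule.

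## 4 Why are five vectors enough?

All proofs are deferred to Appendix A.

**Edge features.** Let $w_{ij}=\max(0,1-r_{ij}^2/r_c^2)^p$ for an integer $p\ge1$. For each atom, collect the moments
$$m_i=\Big(\sum_{j:\,z_j=z}w_{ij}\,\vec r_{ij}^{\,\otimes k}\Big)_{z,\ 0\le k\le 2N}.$$
They lie in a finite-dimensional representation $U$ of $\mathrm O(3)$. Let $\iota$ be a finite list of generators of the invariant polynomials on $U\oplus\mathbb R^3$. For a compact group such a list exists and separates orbits. Put $e_{ij}=\iota(m_i,\vec r_{ij})$.

**Frame layer.** We keep the form of the GNN-LF frame layer and give its filter these richer features:
$$\vec E_i=\sum_{j\ne i}w_{ij}\,\phi(e_{ij})\,\vec r_{ij}.\tag{1}$$
Here $\phi$ is a polynomial map of degree at most $N^2$ with values in $\mathbb R^{F\times1}$. The frame depends only on $\mathrm{LE}_i$. It is $C^{p-1}$ on all molecules, and polynomial if $r_c=\infty$.

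**Theorem 4.1.** Let $F\ge3$. For almost every $\phi$, the frames (1) degenerate at no more than $(3N-6)/(F-2)$ atoms of any asymmetric molecule. In particular, $D(N,5)\le N-2$.

The reason is that degeneration at one atom imposes $F-2$ conditions. In an asymmetric molecule the conditions at different atoms are independent, while the shape has only $3N-6$ degrees of freedom. Thus **one choice of five vectors per atom works for all asymmetric molecules of a given size**.

## 5 Why are four vectors not enough?

A dimension count does not give a lower bound, because a well-designed frame can ignore some degrees of freedom. For distinguishable atoms, this saves a vector.

**Proposition 5.1.** Let $r_c=\infty$. On asymmetric molecules whose atoms all have different kinds, some frame map of size 4 always has a non-degenerate frame.

Identical atoms change the answer.

**Theorem 5.2.** For every $N\ge24$ there is a compact set $K$ of asymmetric molecules with $N$ identical atoms such that every frame map of size at most 4 degenerates at all $N$ atoms of some molecule in $K$. Hence $D(N,3)=D(N,4)=N$.

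The set $K$ does not depend on the frame map. No amount of training can therefore push the failures arbitrarily close to the symmetric molecules.

To find $K$, we start from a molecule with three perpendicular mirrors and every atom on a mirror, and we deform it in ways that destroy all its symmetry. At an atom on a mirror, degeneration behaves like $F-2$ equations that are odd under that mirror. A Borsuk–Ulam argument solves such equations when they are outnumbered by symmetry-breaking displacements. A rectangle of four identical atoms supplies ten such displacements, against eight equations when $F=4$. The proof distributes this surplus over the three mirrors.

The theorem also constrains orthonormal frames, such as those of [1, Theorem 5.1].

**Corollary 5.3.** Let $N\ge24$. Assign orthogonal matrices $R_1,\dots,R_N$ to asymmetric molecules, with all the properties in Definition 2.2 except continuity. Then some molecule in $K$ lies in the closure of the discontinuity set of every $R_i$.

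Larger ensembles reduce degeneration at almost exactly the rate given by Theorem 4.1.

**Theorem 5.4.** For $F\ge5$,
$$28\left\lfloor\frac{3N-37}{32F-60}\right\rfloor\ \le\ D(N,F)\ \le\ \frac{3N-6}{F-2}.$$

For the ensemble size $F=256$ of GNN-LF and large $N$, the optimal worst case has between $1.03\%$ and $1.19\%$ degenerate atoms.

Together, Theorems 4.1 and 5.2 show that **five vectors per atom are necessary and sufficient for every $N\ge24$**.

## 6 Other kinds of frames

**Global frames.** A global frame is a frame map with $\vec E_1=\dots=\vec E_N$. The advantage of local frames observed in [1] turns out to be the difference between constant and linear size.

**Proposition 6.1.** If $3\le F<3N/2-2$, then $D(N,F)\ge1$, so every global frame of size $F$ degenerates on some asymmetric molecule. There is a global frame of size $3N-3$ that degenerates on none.

**Frames with a cross product.** Many models predict two vectors and complete them with their cross product [2, 7]. For this setting, replace $\mathrm O(3)$ by $\mathrm{SO}(3)$ in Definitions 2.1 and 2.2. A frame is then usable when its rank is at least 2.

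**Theorem 6.2.** In the $\mathrm{SO}(3)$ setting, some frame map of size 3 has at most $(3N-6)/4$ frames of rank below 2 on each asymmetric molecule. For $N\ge15$, every frame map of size 2 has rank below 2 at all atoms of some asymmetric molecule.

## 7 Conclusion

This paper determines the ensemble size that continuity requires of local frames. Five vectors per atom guarantee a working frame on every asymmetric molecule, and for $N\ge24$ four do not. The lower bounds hold for every architecture. They concern the frames themselves, and a network may still distinguish molecules through other features, as in [7]. The construction (1) is an existence result that we have not tested experimentally. The threshold for $N<24$ and the exact constant in Theorem 5.4 remain open.

## A Proofs

### A.1 Proof of Theorem 4.1

First, $m_i$ determines $\mathrm{LE}_i$. For each kind of atom it lists the moments, up to degree $2N$, of a measure with positive weights on at most $N$ points. Two such measures with equal moments coincide, because polynomials of degree $2N$ interpolate arbitrary values on $2N$ points. Hence $o\cdot m_i=m_{i'}$ if and only if $o(\mathrm{LE}_i)=\mathrm{LE}_{i'}$.

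Fix an asymmetric molecule. If $e_{ij}=e_{i'j'}$, some $o$ maps $(m_i,\vec r_{ij})$ to $(m_{i'},\vec r_{i'j'})$. Asymmetry gives $i=i'$ and $o=I$, and then $j=j'$. The fewer than $N^2$ edge features are therefore distinct, and $\phi$ can take arbitrary values on them. For each $i$, the vectors $\vec r_{ij}$ with $w_{ij}>0$ span $\mathbb R^3$, since otherwise a reflection would fix $\mathrm{LE}_i$. Consequently the linear map
$$\phi\longmapsto(\vec E_1,\dots,\vec E_N)\in(\mathbb R^{F\times3})^N\tag{2}$$
is surjective.

Let $M$ be the dimension of the space of filters. Fix the kinds $z$ and a set $J$ of atoms with $|J|(F-2)>3N-6$. Consider the semialgebraic set
$$\Sigma=\{(\vec r,\phi):(z,\vec r)\text{ is asymmetric and }\operatorname{rank}\vec E_i<3\text{ for all }i\in J\}.$$
Matrices of rank below 3 have codimension $F-2$ in $\mathbb R^{F\times3}$. Since (2) is surjective for each $\vec r$, we get $\dim\Sigma\le3N+M-|J|(F-2)$.

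A nonempty fiber of $\Sigma$ over $\phi$ contains all rigid motions of a non-collinear molecule, so its dimension is at least 6. The projection of $\Sigma$ to the filters thus has dimension at most $M+3N-6-|J|(F-2)<M$, and it is a null set. There are finitely many choices of $z$ and $J$. ∎

### A.2 Proof of Proposition 5.1

Number the atoms in the order of their kinds. Let $Y\in\mathbb R^{(N-2)\times3}$ have the rows $\vec r_{j1}$ for $j\ge3$. Let $\vec E_i$ consist of $\vec r_{21}$ and the three rows of $A_iY$, where $A_i\in\mathbb R^{3\times(N-2)}$ is constant.

An asymmetric molecule is not planar, so $Y$ maps $\vec r_{21}^{\,\perp}$ injectively onto a plane $\Pi\subset\mathbb R^{N-2}$. The frame $\vec E_i$ degenerates exactly when $A_i$ is not injective on $\Pi$. For fixed $\Pi$, this condition has codimension 2 in $A_i$. The planes form a manifold of dimension $2(N-4)<2N$. Hence, for almost every $(A_1,\dots,A_N)$, no plane satisfies all $N$ conditions. ∎

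### A.3 A criterion for simultaneous degeneration

We treat both groups together by regarding a frame as a linear map $L_i:A\to B$.

- **Case O.** The group is $\Gamma=\mathrm O(3)$, with $A=\mathbb R^3$, $B=\mathbb R^F$ and $L_i=\vec E_i$.
- **Case SO.** The group is $\Gamma=\mathrm{SO}(3)$ and $F=2$, with $A=\mathbb R^2$, $B=\mathbb R^3$ and $L_i=\vec E_i^T$.

The group acts in the usual way on physical space and trivially on the channel space. In both cases, the frame *fails* when $\ker L_i\ne0$. Put $f=\dim B-\dim A+1$, which is $F-2$ in Case O and 2 in Case SO.

**Seeds and profiles.** A *seed* is a non-collinear molecule $X$ of identical atoms, with centroid $0$ and diameter below $r_c$, whose symmetry group in $\Gamma$ is $G\cong\{\pm1\}^q$. The diameter condition can always be met by scaling.

Fix a basis $\chi_1,\dots,\chi_q$ of the characters of $G$. The *level* of a nontrivial character is the largest $l$ such that $\chi_l$ occurs in it. Every real representation of $G$ is a sum of characters. Its *profile* is the vector in $\mathbb N^q$ that counts the summands of each level, ignoring trivial summands.

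The group $G$ permutes the atoms of $X$, and it acts on displacements $v\in(\mathbb R^3)^N$ by $(gv)_{gi}=gv_i$. Let $V$ be the space of vibrations, that is, the orthogonal complement of the six infinitesimal rigid motions. Let $d=(d_1,\dots,d_q)$ be its profile.

**Cohomology.** We use Borel equivariant cohomology with coefficients in $\mathbb F_2$, and write $e(W)$ for the top Stiefel–Whitney class of a $G$-vector bundle $W$. We need the following standard facts.

1. $H_G^*(\mathrm{pt})=\mathbb F_2[t_1,\dots,t_q]$, and the character $\prod_l\chi_l^{\epsilon_l}$ has class $\sum_l\epsilon_lt_l$.
2. The class $e$ is multiplicative in direct sums. It vanishes if the bundle has a nowhere zero equivariant section.
3. A closed $G$-manifold $P$ has a fiber integration map $\int_P:H_G^*(Y\times P)\to H_G^{*-\dim P}(Y)$. This map is natural in the $G$-space $Y$, commutes with restriction to subgroups, and is multiplicative for products of manifolds.
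4. If an equivariant section of $W\to P$ is transverse to zero and vanishes only at $p_0$, then $\int_Pe(W)\,\omega=\omega|_{p_0}$ for every $\omega\in H_G^*(P)$.

Order monomials lexicographically with $t_q>\dots>t_1$. The *leading exponent* of a nonzero polynomial is the exponent vector of its largest monomial. Leading exponents add under multiplication. If a representation $R$ has no trivial summand, the leading exponent of $e(R)$ is the profile of $R$.

**The obstruction.** Let $J$ be a $G$-invariant set of atoms. Let $P_J=\prod_{i\in J}\mathbb P(A)$ be the manifold of tuples of lines $(\ell_i)$, with the action $(g\ell)_{gi}=g\ell_i$. Let $W_J\to P_J$ be the $G$-bundle with fiber $\bigoplus_{i\in J}\operatorname{Hom}(\ell_i,B)$. Define
$$\theta_J=\int_{P_J}e(W_J)\ \in\ \mathbb F_2[t_1,\dots,t_q].$$
This polynomial is homogeneous of degree $f|J|$. By facts 2 and 3, $\theta_{J\sqcup J'}=\theta_J\theta_{J'}$.

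**Lemma A.1.** Suppose that $\theta_J\ne0$ and that its leading exponent $u$ satisfies $u_l<d_l$ for all $l$. Then there is a compact set $K$ of asymmetric molecules such that every frame map of size $F$ fails at all atoms of $J$ on some molecule in $K$.

*Proof.* Let $V_l\subset V$ be the sum of the characters of level $l$. Let $S$ be the product of the spheres of radius $\varepsilon$ in $V_1,\dots,V_q$, regarded as a subset of $V$. Put $K=X+S$.

The action of $G$ on $S$ is free. Indeed, for $g\ne1$ take the least $l$ with $\chi_l(g)=-1$. Then $g$ acts as $-1$ on $V_l$.

We next check that the molecules in $K$ are asymmetric when $\varepsilon$ is small. The orbit of $X$ under $\Gamma$ and relabelings is a compact submanifold of $\mathbb R^{3N}$, and $V$ is normal to it at $X$. By the tubular neighborhood theorem, $X$ is the unique point of this orbit nearest to $X+v$, for every $v\in S$. The molecule $X+v$ has centroid $0$, so each of its symmetries is an element of $\Gamma$ combined with a relabeling. This isometry of $\mathbb R^{3N}$ preserves the orbit and fixes $X+v$, so it fixes $X$. It is therefore an element of $G$ that fixes $v$, and hence it is trivial. For small $\varepsilon$, the atoms also remain distinct and the diameter remains below $r_c$.

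Now take a frame map. Equivariance gives $L_{gi}(X+gv)=gL_i(X+v)g^{-1}$, so
$$(v,\ell)\longmapsto\big(L_i(X+v)|_{\ell_i}\big)_{i\in J}$$
is a continuous equivariant section of the pullback of $W_J$ to $S\times P_J$. A zero of this section gives the required molecule. If it has no zero, facts 2 and 3 show that $\theta_J$ maps to zero in $H_G^*(S)$.

The class $e(V_l)$ involves only $t_1,\dots,t_l$ and is monic of degree $d_l$ in $t_l$. It is therefore not a zero divisor modulo $e(V_1),\dots,e(V_{l-1})$. Applying the Gysin sequence to one sphere at a time yields
$$H_G^*(S)=\mathbb F_2[t_1,\dots,t_q]\big/\big(e(V_1),\dots,e(V_q)\big).$$
The leading monomials $t_l^{d_l}$ of the generators are pairwise coprime, so the generators form a Gröbner basis. The leading monomial of every nonzero element of the ideal is thus divisible by some $t_l^{d_l}$. That of $\theta_J$ is not, so the section has a zero. ∎

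The next lemma computes the obstruction.

**Lemma A.2.**

(a) Suppose that linear maps $L_i^0:A\to B$, for $i\in J$, have one-dimensional kernels and satisfy $L^0_{gi}=gL^0_ig^{-1}$. Then
$$\theta_J=e\Big(\bigoplus_{i\in J}\operatorname{Hom}\big(\ker L_i^0,(\operatorname{im}L_i^0)^\perp\big)\Big).$$

(b) Let $h\in G$ be the element with $\chi_q(h)=-1$ and $\chi_l(h)=1$ for $l<q$. Suppose that $h$ is a reflection in a plane in Case O, or a half-turn in Case SO. If $h$ fixes every atom of $J$, then $\theta_J$ has leading exponent $(0,\dots,0,f|J|)$.

*Proof.* (a) Split $W_J=W'\oplus W''$, with fibers $\bigoplus_i\operatorname{Hom}(\ell_i,\operatorname{im}L_i^0)$ and $\bigoplus_i\operatorname{Hom}(\ell_i,(\operatorname{im}L_i^0)^\perp)$. The equivariant section $(L_i^0|_{\ell_i})_i$ of $W'$ vanishes only at $p_0=(\ker L_i^0)_i$. Its derivative there is the sum of the isomorphisms
$$\operatorname{Hom}(\ker L_i^0,A/\ker L_i^0)\to\operatorname{Hom}(\ker L_i^0,\operatorname{im}L_i^0).$$
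By fact 4, $\theta_J=e(W''|_{p_0})$.

(b) Restriction to $\langle h\rangle$ sets $t_1=\dots=t_{q-1}=0$. Apply the computation in (a) to this subgroup, giving every atom the frame that consists of a basis of the fixed space of $h$, followed by zero vectors. Each summand in (a) has dimension $f$, and $h$ acts on it as $-1$. So $\theta_J$ contains $t_q^{f|J|}$, which is the largest monomial of its degree. ∎

### A.4 Proof of Theorem 5.2

We work in Case O. Let $G$ be the group of diagonal sign matrices, and let $\chi_1,\chi_2,\chi_3$ be the signs of the coordinates $x,y,z$. We assemble seeds from the $G$-invariant blocks in Table 2. A *rectangle* is an orbit of four atoms in a coordinate plane.

**Table 2.** Building blocks, with $f=F-2$.

| Block | Profile of its displacements | Leading exponent of $\theta$ |
|---|---|---|
| Rectangle in $x=0$ | $(1,3,6)$ | $f\cdot(1,1,2)$ |
| Rectangle in $y=0$ | $(2,2,6)$ | $f\cdot(0,2,2)$ |
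| Rectangle in $z=0$ | $(2,4,4)$ | $f\cdot(0,0,4)$ |
| $k$ atoms on the $x$-axis | $(\lceil k/2\rceil,k,k)$ | $f\cdot(0,0,k)$ |
| Orbit of eight atoms | $(3,6,12)$ | not used |

We first verify the table. Let $\sigma$ be the reflection in the plane of a rectangle. The displacements normal to the plane form the representation $R_\sigma$ induced from the sign character of $\langle\sigma\rangle$. It is the sum of the four characters with $\chi(\sigma)=-1$. For the three planes, its profiles are $(1,1,2)$, $(0,2,2)$ and $(0,0,4)$. The displacements within the plane contain each of the other four characters twice. All eight characters together have profile $(1,2,4)$, which gives the middle column.

For the last column, give one atom of the rectangle a basis of its plane followed by $f$ zero vectors. This frame is fixed by $\sigma$, so it can be transported to the other three atoms by $G$. Lemma A.2(a) gives $\theta=e(R_\sigma)^f$.

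For $k$ atoms placed symmetrically on the $x$-axis, the permutation representation has $\lceil k/2\rceil$ trivial summands and $\lfloor k/2\rfloor$ copies of $\chi_1$. Tensoring with $\chi_1\oplus\chi_2\oplus\chi_3$ gives the stated profile. These atoms lie in the plane $z=0$, so Lemma A.2(b) gives the exponent. The displacements of an orbit of eight atoms form three copies of the regular representation.

Translations carry the characters $\chi_1,\chi_2,\chi_3$, and rotations carry their pairwise products. So $d$ is the sum of the displacement profiles minus $(1,2,3)$.

Place the orbits at pairwise different distances from the origin, and include a rectangle that is not a square. Every symmetry then preserves that rectangle, so the point group is exactly $G$.

By appending zero vectors, we may assume $F=4$, so $f=2$. Take $a$ rectangles in $x=0$, $b$ rectangles in $y=0$, and $k$ atoms on the $x$-axis, with $N=4a+4b+k$. Let $J$ contain all atoms. Then
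$$d=\big(a+2b+\lceil k/2\rceil-1,\ \ 3a+2b+k-2,\ \ 6a+6b+k-3\big),$$
$$u=\big(2a,\ \ 2a+4b,\ \ 4a+4b+2k\big).$$
The three inequalities $u_l<d_l$ are equivalent to
$$3-k\ \le\ a-2b\ \le\ \lceil k/2\rceil-2,\qquad k\le2(a+b)-4.\tag{3}$$

For $N=24,\dots,28$, they hold with
$$(a,b,k)=(3,2,4),\ (3,2,5),\ (3,2,6),\ (4,2,3),\ (4,2,4).$$
For $N\ge29$, write $N=4m+k$ with $5\le k\le8$ and $m\ge6$. Choose $b$ with $|m-3b|\le1$, and put $a=m-b$. Then $|a-2b|\le1$ and (3) holds. Lemma A.1 completes the proof. ∎

### A.5 Proof of Corollary 5.3

Let $\delta_i$ be the distance in $\mathbb R^{3N}$ to the discontinuity set of $R_i$, for the given kinds of atoms, truncated at 1. The functions $\delta_i$ are continuous, are invariant under rigid motions and reflections, and are permuted along with the atoms. The product $\delta_iR_i$ is continuous where $\delta_i>0$. It is also continuous where $\delta_i=0$, because $R_i$ is bounded. So $\vec E_i=\delta_iR_i$ is a frame map of size 3. By Theorem 5.2, all the $\delta_i$ vanish on some molecule in $K$. ∎

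### A.6 Proof of Theorem 5.4

The upper bound is Theorem 4.1. For the lower bound, let $f=F-2\ge3$ and $c=\lfloor(3N-37)/(32f+4)\rfloor$. We may assume $c\ge1$. Since $f\ge3$, we have $28c\le N$.

Take $4c$, $2c$ and $c$ rectangles in the planes $x=0$, $y=0$ and $z=0$, respectively. Let $J$ consist of their $28c$ atoms. Add $n=\lfloor(N-28c)/8\rfloor$ orbits of eight atoms, and put the remaining atoms on the $x$-axis. With $s=10c+3n$, Table 2 gives, coordinate by coordinate,
$$u=4fc\cdot(1,2,4),\qquad d\ \ge\ s\cdot(1,2,4)-(1,2,3).$$
By the choice of $c$,
$$8s\ \ge\ 80c+3(N-28c-7)\ =\ 3N-21-4c\ \ge\ 32fc+16.$$
Thus $s\ge4fc+2$, which implies $u_l<d_l$ for $l=1,2,3$. Apply Lemma A.1. ∎

### A.7 Proof of Proposition 6.1

Let $G$ be generated by one reflection. Put $k\in\{1,2\}$ atoms on the mirror, with $k\equiv N\pmod 2$, and arrange the others in mirror pairs. There are at least three orbits. Choose them at different distances from the centroid and with non-collinear midpoints. Every symmetry fixes these midpoints, so the point group is $G$.

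The odd displacements have dimension $k+3(N-k)/2$, and they include three infinitesimal rigid motions. Hence $d_1\ge3N/2-4$. Let $J$ be one atom on the mirror. Lemma A.2(b) gives $u_1=F-2<d_1$, and Lemma A.1 gives $D(N,F)\ge1$.

For the second claim, use the sum $\sum_i\vec E_i$ of the frames (1). By (2), on each asymmetric molecule it is a surjective linear function of $\phi$. The count in Appendix A.1 shows that, for almost every $\phi$, it degenerates on no asymmetric molecule once $F-2>3N-6$. ∎

### A.8 Proof of Theorem 6.2

*Three vectors suffice.* Define $e_{ij}$ using generators of the $\mathrm{SO}(3)$-invariants. Add to (1) the term
$$\sum_{j,k\ne i}w_{ij}w_{ik}\,\phi'(e_{ij},e_{ik})\,(\vec r_{ij}\times\vec r_{ik}),$$
where $\phi'$ is a polynomial map of degree at most $N^3$.

As before, the edge features of an asymmetric molecule are distinct. No environment is collinear, so its relative positions and their cross products span $\mathbb R^3$. The frames are therefore a surjective linear function of $(\phi,\phi')$. Matrices of rank below 2 have codimension 4 in $\mathbb R^{3\times3}$, and the count in Appendix A.1 gives the bound $(3N-6)/4$.

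*Two vectors do not.* We work in Case SO. Take five pairs of opposite atoms on the $y$-axis, and place $k=N-10\ge5$ atoms symmetrically on the $x$-axis. Put all orbits at different distances from the origin. The rotation group $G$ of this seed consists of the diagonal sign matrices of determinant 1.

Let $\chi_1,\chi_2$ be the signs of $x,y$. Then $\mathbb R^3=\chi_1\oplus\chi_2\oplus\chi_1\chi_2$, and the rigid motions have profile $(2,4)$.

The displacements of a pair on the $y$-axis form $(1\oplus\chi_2)\otimes\mathbb R^3$, which has profile $(2,3)$. Apply Lemma A.2(a) with the two frame vectors $\vec r_i$ and $0$. The obstruction is the class of $(1\oplus\chi_2)\otimes(\chi_1\oplus\chi_1\chi_2)$, which has leading exponent $(2,2)$.

The atoms on the $x$-axis have displacement profile $(\lceil k/2\rceil,2k)$. By Lemma A.2(b), their obstruction has leading exponent $(0,2k)$.

With $J$ the set of all atoms, we obtain
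$$u=(10,\ 10+2k),\qquad d=(8+\lceil k/2\rceil,\ 11+2k).$$
Since $k\ge5$, both inequalities $u_l<d_l$ hold, and Lemma A.1 applies. ∎
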